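# Hyperparameter Selection without Hold-in Risk: A Dichotomy for Arbitrary Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation compares models trained on part of a sample, although the model we want to match is trained on all of it. We study this gap for arbitrary learning algorithms, an arbitrary unknown input distribution, and no additional data, labeled or unlabeled. ① When can a learner with $n$ examples match the best of $L$ algorithms that also receive $n$ examples, up to a uniformly vanishing error? For finite label sets we give a necessary and sufficient condition on the label noise. With two labels, the condition fails exactly when both labels can be certain. ② How can it be done, and at what price? Choosing a hyperparameter and retraining cannot do it, even for two empirical risk minimizers with noisy labels. Choosing *after seeing the test input* can. If a known label always has probability bounded below, an explicit procedure has regret $O(n^{-1/4}\sqrt{\log L})$ for bounded losses and $O(n^{-1/2}\log L)$ for squared loss. Both rates are minimax optimal.

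## 1 Introduction

For a fixed model class, excess risk comes from approximation, estimation and inexact optimization (Bottou and Bousquet, 2008). Tuning adds two more sources, which Ram et al. (2023) call the *model class mis-specification risk* and the *hold-in risk*. The first is the cost of choosing the wrong hyperparameter. The second is the cost of withholding validation data from training. Practitioners try to recover it by retraining the selected configuration on the whole sample, and Ram et al. ask when this helps.

The ideal guarantee would say that the deployed predictor is nearly as good as the best configuration *trained on all the data*. Hold-out oracle inequalities compare only with configurations trained on fewer examples (Boucheron et al., 2005; Arlot and Celisse, 2010). The bound of Ram et al. for the retrained model involves Rademacher complexities, including that of the selected class, and is uninformative for classes that can interpolate. We determine when the ideal guarantee holds with no assumption on the algorithms.

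**Our contributions.** The first question is about possibility.

> **[Q1]** *For which learning problems can the cost of tuning be made to vanish, uniformly over algorithms and input distributions?*

Theorem 3.1 answers this for every finite label set. The answer depends only on the set of admissible conditional label distributions, and more noise does not always help. Suppose there are three classes, and each label is moved to the next class, cyclically, with probability $p$. Then the cost vanishes if and only if $p\notin\{0,\frac12,1\}$.

> **[Q2a]** *Can a rule that selects a hyperparameter, and possibly retrains, attain this guarantee?*
>
> **[Q2b]** *If not, what can, and at what rate?*

Theorem 3.2 answers Q2a negatively. Theorem 3.3 gives a procedure that cross-validates at prediction time, and Theorem 3.5 shows that its rates cannot be improved.

**Practical motivations.** In credit default or insurance claim prediction, the outcome "nothing happens" is plausible for every input. This is all our procedure needs. Its candidates may be entire training pipelines, with any optimizer and tolerance. It does retrain for every test input, so it shows what is statistically possible and is not yet a cheap replacement for cross-validation.

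**Outline.** Section 2 defines the problem and §3 states the results. Section 4 discusses earlier work and §5 concludes. All proofs are in Appendix A.

## 2 Decomposing the excess risk

Let $D=((x_i,y_i))_{i=1}^n$ be an i.i.d. sample from a distribution $P$ on $\mathcal X\times\mathcal Y$, and let $\ell(y,a)\in[0,1]$ be a loss. A predictor $f$ has risk $E(f)=\mathbb E\,\ell(Y,f(X))$. A learner $B$ is a possibly randomized map from samples to predictors, and $R(B)=\mathbb E\,E(B(D))$ is its expected risk.

Each hyperparameter $\lambda\in[L]$ specifies a learner $A_\lambda$. We assume no stability, symmetry or bounded capacity. Let $\bar\lambda$ minimize $R(A_\lambda)$, and let $f^\star$ be the Bayes predictor. Then

$$
R(B)-E(f^\star)=\underbrace{R(B)-R(A_{\bar\lambda})}_{\mathrm{Reg}_P(B)}+\underbrace{R(A_{\bar\lambda})-E(f^\star)}_{\text{approximation, estimation, optimization}}.
$$

The regret $\mathrm{Reg}_P(B)$ is the entire cost of tuning. For example, if $B$ trains models $g_\lambda$ on a subsample and returns $g_{\hat\lambda}$, then

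$$
\mathrm{Reg}_P(B)=\mathbb E\big[E(g_{\hat\lambda})-E(g_{\bar\lambda})\big]+\mathbb E\big[E(g_{\bar\lambda})-E(A_{\bar\lambda}(D))\big].
$$

This is a mis-specification risk plus a hold-in risk.

### 2.1 The price of tuning

Let $\mathcal Y$ be finite. A *noise model* is a nonempty compact set $\mathcal C$ of distributions on $\mathcal Y$, and $\overline{\mathcal C}$ denotes its convex hull. The class $\mathcal P(\mathcal C)$ consists of all $P$ with $P(\cdot\mid x)\in\mathcal C$ for every $x$. The input marginal is unrestricted. The *price of tuning* is

$$
\Delta_n(L,\mathcal C,\ell)=\sup_{\mathcal X\text{ finite}}\ \sup_{A_1,\dots,A_L}\ \inf_B\ \sup_{P\in\mathcal P(\mathcal C)}\mathrm{Reg}_P(B).
$$

Thus $B$ knows the candidates and the noise model, but not $P$.

### 2.2 Noise models that split

**Definition.** The model $\mathcal C$ *splits* if some distribution $q$ is a convex combination

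$$
q=\sum_S\beta_S\,q(\cdot\mid S)\tag{1}
$$

over sets $S\subseteq\mathcal Y$ satisfying $0<q(S)<1$ and $q(\cdot\mid S)\in\overline{\mathcal C}$.

With $\alpha_S=\beta_S/q(S)$, equation (1) says that

$$
\sum_{S\ni y}\alpha_S=1\quad\text{for every }y\in\operatorname{supp}q.\tag{2}
$$

Since $\sum_S\alpha_S>1$, no label in $\operatorname{supp}q$ belongs to all the sets.

- If two members of $\overline{\mathcal C}$ have disjoint supports, the model splits: take $q$ to be their average. This includes noiseless classification.
- If some label has positive probability under every member of $\mathcal C$, the model does not split. For two labels, this case and the previous one are exhaustive.
- Let $\mathcal C=\{(1-p)\delta_j+p\,\delta_{j+1}:j\in\mathbb Z_3\}$ with $0<p<1$. These three distributions are the only members of $\overline{\mathcal C}$ without full support, and (2) forces a splitting to use all three. Hence $q(j+1)/q(j)=p/(1-p)$ for every $j$. The model therefore splits exactly when $p=\frac12$.

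## 3 Bounding the excess risk

Our main result answers Q1.

**Theorem 3.1.** *Let $\mathcal C$ be a noise model on a finite label set.*

*(a) If $\mathcal C$ does not split, then for every $L$,*
$$\lim_{n\to\infty}\ \sup_\ell\ \Delta_n(L,\mathcal C,\ell)=0,$$
*where the supremum is over all action sets and all losses with values in $[0,1]$.*

*(b) If $\mathcal C$ splits, then $\inf_n\Delta_n(2,\mathcal C,\ell)>0$ for the misclassification loss.*

The proof is in Appendices A.1 and A.2. Tuning is expensive when knowing the best candidate would noticeably change the prediction of one label from the others. Let $q$ and $r$ be the predictive distributions without and with this knowledge. After hiding some labels and adding some side information, we show that $\ln(r/q)$ must asymptotically be insensitive to the label noise. Then $r$ is $q$ conditioned on a set, and averaging over $r$ gives (1) unless $r=q$.

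The learner in part (a) predicts $A_{\hat\lambda}(D)(x)$, where $\hat\lambda$ depends on the test input $x$. The next result shows that this dependence is necessary.

**Theorem 3.2.** *Consider binary labels, squared loss and $\mathcal C=\{\mathrm{Ber}(\frac14),\mathrm{Ber}(\frac34)\}$. For every $n$ and $\delta>0$ there are finite classes $\mathcal F_0,\mathcal F_1$ on a finite input space with the following property. For every learner with output in $\mathcal F_0\cup\mathcal F_1$, there is $P\in\mathcal P(\mathcal C)$ such that:*

- *the learner has expected excess risk at least $\frac18-\delta$;*
- *exact empirical risk minimization (ERM) on all $n$ examples, over one of the two classes, has expected excess risk at most $\delta$.*

The proof is in Appendix A.3. The theorem covers hold-out, $k$-fold and leave-one-out selection, with or without retraining, at any optimization tolerance. It also shows that the risks of the two ERMs cannot be estimated accurately from $D$, since accurate estimates would identify the better one.

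### 3.1 A data-driven procedure

To validate an algorithm at sample size $n$, we need a replacement for the example being held out. The test input, with a synthetic label, provides one. The held-out input then becomes the spare, so the exchange can be repeated.

Fix a synthetic label distribution $Q(\cdot\mid x)$, a learning rate $\eta>0$ and $\gamma\in(0,\frac12]$.

> **Procedure** $\mathrm{Weights}(D,x)$
>
> 1. With probability $\gamma$, let $v$ be uniform on $[L]$ and go to step 4.
> 2. Draw $i$ uniformly from $[n]$ and $\tilde y\sim Q(\cdot\mid x)$. Form $D'$ by replacing $(x_i,y_i)$ in $D$ with $(x,\tilde y)$.
> 3. Compute $w'=\mathrm{Weights}(D',x_i)$, and define a probability vector by
> $$v_\lambda\propto w'_\lambda\exp\big(-\eta\,\ell(y_i,A_\lambda(D')(x_i))\big).$$
> 4. Return $w$, where $w_\lambda=(1-\gamma)v_\lambda+\gamma/L$.

All calls use fresh randomness. Given $w=\mathrm{Weights}(D,x)$, the learner $B_{\rm sel}$ draws $\hat\lambda\sim w$ and predicts $A_{\hat\lambda}(D)(x)$. For a convex action set, $B_{\rm avg}$ predicts $\sum_\lambda w_\lambda A_\lambda(D)(x)$. In both cases the deployed models are trained on the original, complete sample.

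**Theorem 3.3.** *Let $\mathcal X,\mathcal Y$ be arbitrary measurable spaces. Suppose that*
$$\mathbb E_X\,\chi^2\big(Q(\cdot\mid X)\,\|\,P(\cdot\mid X)\big)\le c,\qquad 0<c\le n.$$
*Put $\varepsilon=\sqrt{c/n}$ and $\gamma=\varepsilon/2$.*

*(a) For any loss in $[0,1]$ and $\eta=\sqrt{8\varepsilon\ln(eL)}$,*
$$R(B_{\rm sel})\le\min_\lambda R(A_\lambda)+\sqrt{\tfrac12\varepsilon\ln(eL)}+\varepsilon.$$

*(b) If $\eta$ is such that $a\mapsto e^{-\eta\ell(y,a)}$ is concave for every $y$, then*
$$R(B_{\rm avg})\le\min_\lambda R(A_\lambda)+\frac{\varepsilon\ln(eL)}{\eta}+\varepsilon.$$

*Computing the weights takes fewer than $2/\varepsilon$ fits per candidate in expectation.*

The proof is in Appendix A.4. If a known label always has conditional probability at least $a$, let $Q$ output that label, and then $c=1/a-1$ is valid. The same value works with uniform $Q$ if labels are replaced by uniformly random classes with probability $a$, whatever the number of classes. Squared loss on $[0,1]$ satisfies (b) with $\eta=\frac12$.

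The theorem applies to both decisions studied by Ram et al. Taking "always retrain" and "never retrain" as two candidate pipelines gives a learner that matches the better one, up to the remainder. A grid of optimization tolerances can be included in the same way, at a logarithmic cost.

Better synthetic labels give a smaller remainder.

**Corollary 3.4.** *Consider binary labels and squared loss, with $P(1\mid x)\in[a,1-a]$, $a>0$ and $n\ge2$. Fit any pilot $\hat p:\mathcal X\to[0,1]$ on the first $\lfloor n/2\rfloor$ examples, and let $r_0$ be its expected excess risk. Run the procedure with $Q=\mathrm{Ber}(\hat p(x))$, $\gamma=1/n$ and $\eta=\frac12$, drawing $i$ only from the remaining positions. Then*
$$\mathrm{Reg}_P(B_{\rm avg})\le2\ln(enL)\sqrt{\frac{r_0}{an}}+\frac{2(\ln L+2)}{n}.$$

This version needs no knowledge of $a$ or $r_0$. Suppose $a$ is fixed, $r_0$ is within a constant factor of the best full-sample excess risk, and that risk is much larger than $\ln^2(nL)/n$. Then $B_{\rm avg}$ attains it up to a factor $1+o(1)$.

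### 3.2 Optimality of the rates

**Theorem 3.5.** *There are absolute constants $c_0,n_0>0$ such that the following hold for all $n\ge n_0$ and $L\ge2$.*

*(a) There are a finite label set containing a label $\bot$ and a $\{0,1\}$-valued loss such that, for $\mathcal C=\{\theta:\theta(\bot)\ge\frac12\}$,*
$$\Delta_n(L,\mathcal C,\ell)\ge c_0\min\{1,\ n^{-1/4}\sqrt{\ln L}\}.$$

*(b) For squared loss and $\mathcal C=\{\mathrm{Ber}(\frac14),\mathrm{Ber}(\frac34)\}$,*
$$\Delta_n(L,\mathcal C,\ell)\ge c_0\min\{1,\ n^{-1/2}\ln L\}.$$

The proof is in Appendix A.5. Both models satisfy Theorem 3.3 with $c=1$. Its dependence on $n$ and $L$ is therefore optimal among all learners, including those with unlimited computation.

## 4 Related work

Progressive validation (Blum et al., 1999) and progressive mixtures (Yang, 2000) handle arbitrary algorithms, but their benchmarks are averages over smaller sample sizes. Oracle inequalities without sample splitting are known in the Gaussian sequence model for affine estimators (Bellec, 2018) and Lipschitz estimators (Bellec and Zhang, 2021). Our candidates are unrestricted, and the loss is measured at a new input from an unknown distribution.

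On the negative side, Luo and Barber (2024) limit black-box tests of algorithm performance near the available sample size. Jain et al. (2026) give an example in which ten-fold cross-validation selects an iterate that is suboptimal after refitting. Theorem 3.2 applies to every selection rule, even one that knows the algorithms completely.

The closest positive results use sample amplification. Axelrod et al. (2020, 2022) hide synthetic examples among real ones by shuffling, and we use their idea and its $\chi^2$ calculation. Feldman et al. (2026) apply amplification to estimating data-dependent probabilities. In our setting new inputs cannot be generated, and by Theorem 3.2 the trained models' risks cannot be estimated. Theorem 3.1(a) also covers noise models, such as the cyclic one, in which no synthetic label is always plausible.

Our weights use the fixed-share update of Herbster and Warmuth (1998). Treating the test input symmetrically with the sample is familiar from one-inclusion prediction (Haussler et al., 1994) and conformal prediction (Vovk et al., 2005). The proof of Theorem 3.1(a) uses the posterior sampling argument of Russo and Van Roy (2016) and a variant of the pinning lemma (Montanari, 2008; Coja-Oghlan et al., 2018).

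In channel coding terms, a splitting is an input distribution with positive mutual information and zero conditional information variance (Polyanskiy et al., 2010). Our lower bounds use random coding, additive secret sharing (Ito et al., 1987) and the random set families of Talagrand (1996).

## 5 Conclusions

For finite label sets, the best full-sample candidate can be matched uniformly if and only if the noise model does not split. In general the choice must wait for the test input. When plausible synthetic labels are available, an explicit procedure attains the minimax rates.

Our guarantees concern expected risk. Theorem 3.1(a) gives neither a rate nor an efficient learner for general noise models. The lower bound in Theorem 3.5(a) uses a large label set, and we do not know whether the exponent $1/4$ is optimal for binary misclassification.

## Appendix A: Detailed Proofs

Put $N=n+1$. For labels $Y_0,\dots,Y_n$, let $Y_{-i}$ be the list without $Y_i$. Distributions on a finite label set are treated as vectors, with Euclidean norm $|\cdot|$.

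### A.1 Proof of Theorem 3.1(a)

**Step 1: reduction to a Bayesian problem.** Consider a finitely supported prior for $(J,\theta_0,\dots,\theta_n)\in[L]\times\mathcal C^N$, with conditionally independent labels $Y_j\sim\theta_j$. Let $T_n$ be the supremum over these priors of

$$
\frac1N\sum_{i=0}^n\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Y_i\mid Y_{-i},J),\ \mathrm{law}(Y_i\mid Y_{-i})\big).\tag{3}
$$

We claim that $\Delta_n(L,\mathcal C,\ell)\le T_n$ for every loss.

Fix inputs $x_0,\dots,x_n$. For a label vector $y$, let $c_{i,\lambda}(y)\in[0,1]$ be the expected loss at $(x_i,y_i)$ of $A_\lambda$ trained on the other examples. A strategy assigns a probability vector $w_i(y_{-i})$ on $[L]$ to each $(i,y_{-i})$. Its regret against $(J,\theta)$ is

$$
\frac1N\sum_i\mathbb E_\theta\Big[\sum_\lambda w_{i,\lambda}(Y_{-i})\,c_{i,\lambda}(Y)-c_{i,J}(Y)\Big].
$$

Given a prior, choose $w_{i,\lambda}=\mathbb P(J=\lambda\mid Y_{-i})$. The prior average of the $i$th term is

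$$
\mathbb E\sum_\lambda w_{i,\lambda}\big(\mathbb E[c_{i,\lambda}\mid Y_{-i}]-\mathbb E[c_{i,\lambda}\mid Y_{-i},J=\lambda]\big),
$$

which is at most the $i$th term of (3). Strategies form a compact convex set of finite dimension, and regret is affine in the strategy. By the minimax theorem, one strategy has regret at most $T_n$ against every $(J,\theta)$.

The learner inserts the test input at a uniformly random position among the training inputs, and applies the strategy for the resulting list. The $N$ examples in the list are i.i.d. and independent of that position. Taking $\theta_j=P(\cdot\mid x_j)$ and $J=\bar\lambda$, and averaging over the inputs, proves the claim.

**Step 2: two families of predictions.** Suppose that $T_n\not\to0$. Choose a sequence of priors, with $n\to\infty$, along which (3) is bounded away from zero.

Permute the coordinates uniformly at random, and include the permutation in every $\sigma$-field below. The expectations we consider are then unchanged when coordinates are relabeled. For each $j$, draw a second conditionally independent label $Y'_j\sim\theta_j$. For $k+m\le n$, define

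$$
\begin{aligned}
\mathcal G_k&=\sigma(Y_j:j>k),& q_k&=\mathbb E[\theta_0\mid\mathcal G_k],& a_k&=\mathbb E|q_k|^2,\\
\mathcal H_{k,m}&=\mathcal G_k\vee\sigma(\Xi_m),& r_{k,m}&=\mathbb E[\theta_0\mid\mathcal H_{k,m}],& b_{k,m}&=\mathbb E|r_{k,m}|^2,
\end{aligned}
$$

where $\Xi_m=(J,Y'_{n-m+1},\dots,Y'_n)$. The vectors $q_k$ and $r_{k,m}$ lie in $\overline{\mathcal C}$ and are the corresponding conditional laws of $Y_0$.

For nested $\sigma$-fields, the squared $L^2$ distance between conditional expectations equals the difference of their squared norms. In particular, (3) is at most $\frac12\sqrt{|\mathcal Y|(b_{0,0}-a_0)}$.

Pass to a subsequence along which every $a_k$ and $b_{k,m}$ converges, with limits $\bar a_k,\bar b_{k,m}\in[0,1]$. Both are nonincreasing in $k$, and $\bar b_{k,m}$ is nondecreasing in $m$. Put $\bar a=\lim_k\bar a_k$.

**Step 3: the limit $\bar b=\lim_m\bar b_{k,m}$ does not depend on $k$.** Since $\mathcal C$ does not split, any two members of $\overline{\mathcal C}$ have intersecting supports. By compactness there is $\kappa>0$ such that any two members $\theta,\theta'$ both dominate $\kappa\mu$ for some distribution $\mu$.

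For a vector-valued function $g$ on $\mathcal Y$, write $\theta g$ for its mean under $\theta$, and $\operatorname{Var}_\theta g=\theta|g-\theta g|^2$. Jensen's inequality gives $|\mu g-\theta g|^2\le\operatorname{Var}_\theta g/\kappa$. Hence

$$
|\theta g-\theta'g|^2\le\frac2\kappa\big(\operatorname{Var}_\theta g+\operatorname{Var}_{\theta'}g\big).\tag{4}
$$

Let $j=k+1$, $\mathcal H=\mathcal H_{k+1,m}$ and $g(y)=\mathbb E[\theta_0\mid\mathcal H,Y_j=y]$. Then $g(Y_j)=r_{k,m}$, and by symmetry $g(Y'_j)=\mathbb E[\theta_0\mid\mathcal H,Y'_j]$.

By relabeling, $\mathbb E[\theta_0\mid\mathcal H,Y_j,Y'_j]$ has squared $L^2$ norm $b_{k,m+1}$. Its squared distance from each of $g(Y_j)$ and $g(Y'_j)$ is thus $b_{k,m+1}-b_{k,m}$. Therefore

$$
2\,\mathbb E\operatorname{Var}_{\theta_j}g=\mathbb E|g(Y_j)-g(Y'_j)|^2\le4(b_{k,m+1}-b_{k,m}).
$$

Now use the law of total variance, and apply (4) to two independent copies of $\theta_j$ given $\mathcal H$:

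$$
b_{k,m}-b_{k+1,m}=\mathbb E\operatorname{Var}(g(Y_j)\mid\mathcal H)
\le\Big(1+\frac2\kappa\Big)\mathbb E\operatorname{Var}_{\theta_j}g
\le\Big(2+\frac4\kappa\Big)(b_{k,m+1}-b_{k,m}).
$$

Letting $n\to\infty$ and then $m\to\infty$ proves the assertion. Since $\bar b_{0,0}-\bar a_0\le\bar b-\bar a$, we reach a contradiction once we show that $\bar b\le\bar a$.

**Step 4: an approximate orthogonality relation.** Let $F(\theta,r,q,y)$ be a continuous function on $\overline{\mathcal C}^3\times\mathcal Y$ with

$$
\sum_y\theta(y)F(\theta,r,q,y)=0.\tag{5}
$$

For $K>k$, $M\ge m$ and $K+M\le n$, we claim that

$$
\left|\mathbb E\left[\ln\frac{r_{k,m}(Y_0)}{q_k(Y_0)}\,F(\theta_0,r_{K,M},q_K,Y_0)\right]\right|
\le\|F\|_\infty\sqrt{\frac{L|\mathcal Y|^m}{K-k+1}}.\tag{6}
$$

Let $H=\ln\mathbb P(\Xi_m\mid\mathcal G_k,Y_0)$ be the log posterior probability of the realized value of $\Xi_m$. There are at most $L|\mathcal Y|^m$ values, and $p\ln^2p\le1$ on $[0,1]$. Hence $\mathbb EH^2\le L|\mathcal Y|^m$.

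For $j\in I=\{0,k+1,\dots,K\}$, put

$$
F_j=F\big(\theta_j,\ \mathbb E[\theta_j\mid\mathcal H_{K,M}],\ \mathbb E[\theta_j\mid\mathcal G_K],\ Y_j\big).
$$

Given all the $\theta$'s and $\mathcal H_{K,M}$, these variables are independent, and they are centered by (5). By Cauchy–Schwarz,

$$
\Big|\mathbb E\Big[H\sum_{j\in I}F_j\Big]\Big|\le\|F\|_\infty\sqrt{|I|\,L|\mathcal Y|^m}.
$$

The definition of $H$ treats the coordinates in $I$ symmetrically, so $\mathbb E[HF_j]$ is the same for every $j\in I$. Finally, Bayes' rule gives

$$
H=\ln\mathbb P(\Xi_m\mid\mathcal G_k)+\ln\frac{r_{k,m}(Y_0)}{q_k(Y_0)}.
$$

The first term does not involve $Y_0$, so it is orthogonal to $F_0$. This proves (6).

**Step 5: separation of scales.** Given $\delta>0$, choose $k$, then $m$, then $K>k$, then $M\ge m$, so that

$$
\bar a_k-\bar a<\delta,\qquad\bar b-\bar b_{k,m}<\delta,\qquad\frac{L|\mathcal Y|^m}{K-k+1}<\delta,\qquad\bar b-\bar b_{K,M}<\delta.
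$$

Step 3 makes these choices possible. Both $\mathcal H_{k,m}$ and $\mathcal H_{K,M}$ are contained in $\mathcal H_{k,M}$. Therefore, for sufficiently large $n$ in our sequence,

$$
\mathbb E|q_k-q_K|^2<\delta,\qquad\mathbb E|r_{k,m}-r_{K,M}|^2<4\delta,\qquad\mathbb E|r_{k,m}-q_k|^2>\bar b-\bar a-2\delta.\tag{7}
$$

Fix such an $n$ for each $\delta$, and let $\delta\to0$. By compactness, $(\theta_0,r_{k,m},q_k,Y_0)$ converges in law along a subsequence to some $(\theta,r,q,Y)$. Testing against continuous functions shows that

$$
\mathbb E[\theta\mid r,q]=r,\qquad\mathbb E[r\mid q]=q,\qquad\mathrm{law}(Y\mid\theta,r,q)=\theta,\qquad\mathbb E|r-q|^2\ge\bar b-\bar a.\tag{8}
$$

In particular, $\operatorname{supp}\theta\subseteq\operatorname{supp}r\subseteq\operatorname{supp}q$ almost surely.

Any conditional law $p$ of $Y_0$ satisfies $\mathbb P(p(Y_0)\le t)\le|\mathcal Y|t$. The logarithms in (6) are therefore uniformly bounded in $L^2$. By (7) and uniform continuity of $F$, we may replace $(r_{K,M},q_K)$ by $(r_{k,m},q_k)$ in (6), with an error that tends to zero. Uniform integrability then gives

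$$
\mathbb E\left[\ln\frac{r(Y)}{q(Y)}\,F(\theta,r,q,Y)\right]=0
$$

for every continuous $F$ satisfying (5).

**Step 6: a nontrivial limit would be a splitting.** For labels $y_1,y_2$ and a continuous function $\psi$, take

$$
F=\psi(\theta,r,q)\big(\theta(y_2)\mathbf 1\{y=y_1\}-\theta(y_1)\mathbf 1\{y=y_2\}\big).
$$

Since $\psi$ is arbitrary, $r(y_1)/q(y_1)=r(y_2)/q(y_2)$ almost surely on the event $\theta(y_1)\theta(y_2)>0$. So $r/q$ is constant on $\operatorname{supp}\theta$.

Given $(r,q)$, equation (8) shows that $\operatorname{supp}r$ is the union of the supports that $\theta$ takes with positive probability. These supports intersect pairwise, so $r/q$ is constant on their union. Thus $r=q(\cdot\mid\operatorname{supp}r)$.

The identity $q=\mathbb E[r\mid q]$ now expresses $q$ as a convex combination of its own conditionals, all in $\overline{\mathcal C}$. If $\mathbb P(r\ne q\mid q)>0$, removing the terms equal to $q$ and renormalizing gives (1). Since $\mathcal C$ does not split, $r=q$ almost surely. By (8), $\bar b\le\bar a$. ∎

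### A.2 A lower-bound lemma and the proof of Theorem 3.1(b)

To *share* an element of a finite abelian group among a set $U$, give the members of $U$ group elements that are uniform subject to having that sum. Any proper subset of the shares is uniform and independent of the shared element.

**Lemma A.1.** *Let $J$ be uniform on $[L]$. Independently, let $\theta_0,\dots,\theta_n$ be i.i.d. with finitely many values in $\overline{\mathcal C}$. Let $\omega$ be any discrete random variable jointly distributed with them. Given all these variables, draw $Y_j\sim\theta_j$ independently. Let $\rho_i$ and $\rho_i^J$ be the Bayes risks of predicting $Y_i$ from $(\omega,Y_{-i})$ and from $(\omega,Y_{-i},J)$, assumed attained. Then*
$$\Delta_n(L,\mathcal C,\ell)\ge\frac1N\sum_i(\rho_i-\rho_i^J).$$

*Proof.* We may assume that $\theta_j\in\mathcal C$. Indeed, replace each $\theta_j$ independently by a finitely supported random member of $\mathcal C$ with that mean. This preserves the law of $(J,\omega,Y)$.

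We may also assume that $\omega$ takes finitely many values, because merging values of small total probability changes the Bayes risks arbitrarily little. Identify these values with a cyclic group.

We construct a random $P$. Take a large integer $M$. Draw $J$, and draw $\theta(u)$ independently for each identifier $u\in[M]$, with the law of $\theta_0$. For each $N$-element set $U\subseteq[M]$, listed in increasing order, draw $\omega_U$ from the conditional law of $\omega$ given $(J,(\theta(u))_{u\in U})$, and share it among $U$. Use independent randomness for different sets.

Let $x(u)$ consist of $u$ and all the shares given to $u$. Under $P$, the input is $x(u)$ for a uniform $u$, and its label has law $\theta(u)$. All possible inputs lie in one fixed finite space.

The $n$ training identifiers and the test identifier are distinct with probability at least $1-N^2/M$. In that case they form a set $U$, in which the test identifier has a uniform rank $i$. The inputs reveal $\omega_U$, and only a proper subset of the shares of any other $\omega_{U'}$. So a learner sees $(\omega_U,Y_{-i})$ and independent noise, and its average loss is at least $\rho_i$.

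Define $A_\lambda(D)(x)$ to reconstruct $\omega_U$ and play the Bayes action for $J=\lambda$. This definition does not depend on the draw of $P$, and $A_J$ has average loss $\rho_i^J$.

The supremum over $P$ is at least the average over our random $P$, and $\min_\lambda R(A_\lambda)\le R(A_J)$. Letting $M\to\infty$ finishes the proof. ∎

**Proof of Theorem 3.1(b).** Take a splitting (1), with $\beta_S>0$ and $S\subsetneq\operatorname{supp}q$ for every set used. Let $J$ be uniform on $\{1,2\}$. Draw $S_0,\dots,S_n$ independently from $\beta$, and put $\theta_t=q(\cdot\mid S_t)$.

A *word* is a possible value $z=(j,S_0,\dots,S_n)$ of these variables. Let $\nu$ be the law of independent Poisson counts on words, with means $\mu_z=\frac12\prod_t\alpha_{S_t}$. Obtain $\omega$ by drawing counts from $\nu$ and adding one at the true word.

The Poisson identity $\mu_z\,\nu(\omega-\delta_z)=\omega(z)\nu(\omega)$ gives

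$$
\mathbb P(\text{true word}=z,\ \omega,\ Y=y)=\nu(\omega)\,\omega(z)\prod_tq(y_t)\mathbf 1\{y_t\in S_t\}.\tag{9}
$$

Fix $i$, and fix $y_{-i}$ with entries in $\operatorname{supp}q$. Let $\xi(j,S)$ be the total count of words with first entry $j$, with $S_i=S$, and with $y_t\in S_t$ for all $t\ne i$. By (2), under $\nu$ these are independent Poisson variables with means $\alpha_S/2$.

Put $u_j(y)=q(y)\sum_{S\ni y}\xi(j,S)$. Summing (9) shows that, for misclassification loss,

$$
\rho_i-\rho_i^J=\mathbb E_\nu\Big[\max_yu_1(y)+\max_yu_2(y)-\max_y\big(u_1(y)+u_2(y)\big)\Big].
$$

The right side does not depend on $n$ or $i$, and its integrand is nonnegative. It remains to find one configuration of counts for which $u_1$ and $u_2$ have no common maximizer.

Let $y^*$ maximize $q$, and choose a set $S^*$ of the splitting that omits $y^*$. Take $\xi(1,S)=\mathbf 1\{S=S^*\}$ and $\xi(2,S)=\mathbf 1\{y^*\in S\}$. Every maximizer of $u_1$ lies in $S^*$.

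For $y\in S^*$, some set containing $y^*$ omits $y$. Otherwise the sum in (2) at $y$ would be at least $1+\alpha_{S^*}$. Hence $u_2(y)<u_2(y^*)$, so no maximizer of $u_2$ lies in $S^*$. This configuration has positive probability, and Lemma A.1 applies. ∎

### A.3 Proof of Theorem 3.2

Draw independent fair bits $J$ and $g(u)$, $u\in[M]$. For every $n$-element set $U\subseteq[M]$, independently share the bit string

$$t_U=(g(u)\oplus J)_{u\notin U}$$

among $U$. Let $x(u)$ consist of $u$ and its shares. Under $P$, the input is $x(u)$ for a uniform $u$, and the label is $\mathrm{Ber}(\frac14+\frac12g(u))$. Let $\mathcal X$ contain all identifiers with all possible lists of shares.

Any data set $D$ with $n$ distinct identifiers determines a set $U$ and, by summing shares, a string $t_U$. For $\lambda\in\{0,1\}$ and an input $x$ with identifier $u$, define

$$
f_{\lambda,D}(x)=
\begin{cases}
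y&\text{if }(x,y)\in D,\\
\frac14+\frac12\,(t_U(u)\oplus\lambda)&\text{if }u\notin U,\\
\frac12&\text{otherwise.}
\end{cases}
$$

Let $\mathcal F_\lambda$ contain these functions for all such $D$. The classes do not depend on $P$.

Suppose the sample $D$ has distinct identifiers. Then $f_{J,D}$ is the only member of $\mathcal F_J$ with zero empirical risk, since $f_{J,D'}$ takes values in $\{0,1\}$ only on the inputs of $D'$. It equals the regression function at $x(u)$ for every $u\notin U$. So, for every $P$ in our family, ERM over $\mathcal F_J$ has expected excess risk at most $(n+n^2)/M$.

Now consider any learner that returns some $f_{\lambda,D'}$. Its sample reveals at most one string $t_U$, and that string is independent of $(J,g|_U)$. Hence $g(u)$ is a fair bit given $D$, for every unsampled identifier $u$.

If $u$ occurs in neither $D$ nor $D'$, the prediction at $x(u)$ lies in $\{\frac14,\frac34\}$ and is determined by $(\lambda,D',u)$. Its average squared distance from the regression function is $\frac18$. The average excess risk is therefore at least $(1-2n/M)/8$, and some $P$ attains at least this value. Take $M$ large. ∎

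### A.4 Proofs of Theorem 3.3 and Corollary 3.4

The number of exchanges is geometric with mean $(1-\gamma)/\gamma$. This gives termination and the bound on the number of fits. We only need to analyze the first exchange.

**The law after one exchange.** Initially $(D,x)\sim P^n\times P_X$. Put $h(x,y)=\frac{dQ(\cdot\mid x)}{dP(\cdot\mid x)}(y)$. The new state $(D',x_i)$ has density $1+s$ with respect to the initial law, where

$$
s(D,x)=\frac1n\sum_{j=1}^n\big(h(x_j,y_j)-1\big).
$$

The summands are independent and centered. Therefore

$$
\mathbb Es^2\le\varepsilon^2,\qquad\tau:=\mathbb Es_+=\tfrac12\mathbb E|s|\le\varepsilon/2.
$$

Moreover, given $(D',x_i)$, the weights $w'$ and the models fitted on $D'$, the removed label $y_i$ has law $P(\cdot\mid x_i)$.

**A potential inequality.** Fix $\lambda$ and put $\phi(w)=-\ln w_\lambda\ge0$. Let $v$ and $w$ be the vectors in step 4 of the outermost call. Let $w'$ and $v^*$ be the vectors in its step 3, conditional on that step being executed. Write

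$$
\ell_j=\ell(y_i,A_j(D')(x_i)),\qquad\ell_{\rm mix}=-\frac1\eta\ln\sum_jw'_je^{-\eta\ell_j},\qquad u=\frac1{Lw_\lambda}.
$$

We have

$$
\begin{aligned}
\eta(\ell_{\rm mix}-\ell_\lambda)&\overset{(a)}=\phi(w')-\phi(v^*),\\
\mathbb E\phi(v)&\overset{(b)}\le\gamma\ln L+\mathbb E\phi(v^*),\\
\phi(v)&\overset{(c)}\ge\phi(w)+\gamma u+\ln(1-\gamma),\\
\mathbb E\phi(w')&\overset{(d)}=\mathbb E[(1+s)\phi(w)].
\end{aligned}
$$

Here (a) is the update in step 3, and (b) follows from step 1 and $\phi\ge0$. For (c), use $v_\lambda=w_\lambda(1-\gamma u)/(1-\gamma)$. Relation (d) holds because $w'$ is the output of the *same* randomized procedure on the new state. Combining these relations gives

$$
\eta\,\mathbb E[\ell_{\rm mix}-\ell_\lambda]\le\Gamma:=\mathbb E[s_+\phi(w)-\gamma u]+\gamma\ln L+\ln\frac1{1-\gamma}.\tag{10}
$$

Now $\phi(w)=\ln L+\ln u$. For $t\ge0$, maximizing over $u$ gives

$$t\ln u-\gamma u\le t\ln(t/\gamma)-t\le\frac{t^2}{e^2\gamma}.$$

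With $\gamma=\varepsilon/2\le\frac12$, we obtain

$$
\Gamma\le(\tau+\gamma)\ln L+\frac{2\varepsilon}{e^2}+\varepsilon\ln2\le\varepsilon\ln(eL).
$$

**From the potential to the regret.** For $B_{\rm sel}$, Hoeffding's lemma gives $\sum_jw'_j\ell_j\le\ell_{\rm mix}+\eta/8$. For $B_{\rm avg}$, the concavity assumption bounds the loss of the weighted prediction by $\ell_{\rm mix}$.

Let $G(D,x)\in[-1,1]$ be the conditional expected loss of our learner minus that of $A_\lambda$, with the test label drawn from $P(\cdot\mid x)$. Since $y_i$ has the correct conditional law, (10) bounds $\mathbb E[(1+s)G]$. Also $|\mathbb E[sG]|\le2\tau$. As $\lambda$ was arbitrary,

$$
\mathrm{Reg}_P(B_{\rm sel})\le\frac\Gamma\eta+\frac\eta8+2\tau,\qquad
\mathrm{Reg}_P(B_{\rm avg})\le\frac\Gamma\eta+2\tau.\tag{11}
$$

Substituting the parameters proves Theorem 3.3.

**The corollary.** Condition on the first $\lfloor n/2\rfloor$ examples. The candidates become learners on the remaining $\lceil n/2\rceil$ examples. With $p(x)=P(1\mid x)$,

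$$
\mathbb E_X\chi^2(Q\|P)=\mathbb E_X\frac{(\hat p-p)^2}{p(1-p)}\le\frac2a\|\hat p-p\|_{L^2(P_X)}^2.
$$

Hence $\tau\le\|\hat p-p\|_{L^2(P_X)}/\sqrt{an}$.

Inequalities (10) and (11) hold for every $\gamma\in(0,\frac12]$. For $\gamma=1/n$ we have $\phi(w)\le\ln(nL)$, so $\Gamma\le\tau\ln(nL)+(\ln L+2)/n$. Apply (11) with $\eta=\frac12$, and average over the pilot using $\mathbb E\|\hat p-p\|_{L^2(P_X)}\le\sqrt{r_0}$. ∎

### A.5 Proof of Theorem 3.5

Both parts apply Lemma A.1. Fix the coordinate $i$ to be predicted.

**Part (a).** Put $k=\lceil\sqrt n\rceil$. A label is either $\bot$ or a bit array $b=(b_{T,\lambda})$, indexed by $k$-element sets $T\subseteq\{0,\dots,n\}$ and $\lambda\in[L]$. An action chooses one entry of the array and guesses its value. The loss is one if the label is an array and the guess is wrong, and zero otherwise.

Let $\theta_j=\frac12\delta_\bot+\frac12\delta_{b^j}$ for independent uniform arrays $b^j$. Form a random family $\mathcal T$ by including each $k$-element set independently with probability

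$$p=\binom{\lfloor n/2\rfloor}{k-1}^{-1}.$$

Given $J$, draw independent bits $s_{T,\lambda}$, with mean $\frac12-\zeta$ if $\lambda=J$ and mean $\frac12$ otherwise. The bias $\zeta$ is chosen below. Let $\omega$ consist of $\mathcal T$ and the bits

$$
s_{T,\lambda}\oplus\bigoplus_{j\in T}b^j_{T,\lambda},\qquad T\in\mathcal T,\ \lambda\in[L].
$$

Let $U=\{j\ne i:Y_j\ne\bot\}$. Call $T\in\mathcal T$ *closed* if $T\subseteq U$, and *open* if $T\setminus U=\{i\}$. Given $(\omega,Y_{-i})$:

- The bits $s_{T,\lambda}$ are revealed for closed sets. For all other sets they are masked by unobserved uniform bits.
- If $T$ is open, then $b^i_{T,\lambda}$ equals $s_{T,\lambda}$ plus a known bit, modulo 2.
- Every other entry of $b^i$ is uniform, even given $J$.

Since $Y_i\ne\bot$ with probability $\frac12$, it follows that

$$
\rho_i-\rho_i^J=\frac\zeta2\,\mathbb E\Big[\mathbf 1\{\text{an open set exists}\}\Big(1-\max_\lambda\mathbb P(J=\lambda\mid\omega,Y_{-i})\Big)\Big].\tag{12}
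$$

By Chebyshev's inequality, $\big||U|-n/2\big|\le\sqrt n$ with probability at least $\frac34$. For such $U$, the expected number of open sets is $p\binom{|U|}{k-1}$. This is a product of at most $\sqrt n$ factors, each $1+O(n^{-1/2})$, so it lies between two positive absolute constants. The expected number of closed sets is at most $\sqrt n$ times as large.

Given $U$, the two counts are independent binomial variables. Hence there are absolute constants $c_1,C_1>0$ such that, with probability at least $c_1$, an open set exists and at most $C_1\sqrt n$ sets are closed.

Condition on such a pair $(U,\mathcal T)$, which is independent of $J$, and take

$$\zeta^2=\min\Big\{\frac14,\ \frac{\ln L}{30C_1\sqrt n}\Big\}.$$

The joint law of $J$ and the revealed bits has Kullback–Leibler divergence at most $4\zeta^2C_1\sqrt n<\frac16\ln L$ from the uniform law. Under the uniform law, any guess of $J$ succeeds with probability $1/L$. For all $L\ge2$,

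$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac34)\,\|\,\mathrm{Ber}(\tfrac1L)\big)\ge\tfrac16\ln L.$$

By data processing, no guess of $J$ succeeds with probability above $\frac34$. Thus (12) is at least $c_1\zeta/8$, which proves (a).

**Part (b).** Let $\omega$ list $LM$ independent uniform words in $\{\pm1\}^N$, divided into $L$ groups of size $M$. Choose a word $z^I$ uniformly, let $J$ be its group, and put $\theta_j=\mathrm{Ber}(\frac12+\frac14z^I_j)$. The $\theta_j$ are i.i.d. and independent of $J$. Knowing $J$ reduces a random list of $LM$ words to a random list of $M$ words.

Consider a random list of $m$ words. Let $\pi$ be the posterior of $I$ given the list and $Y_{-i}$, and put $d(m)=1-\mathbb E\pi_I$. The signs in coordinate $i$ are independent of $(I,\pi)$, and $\mathbb E\sum_t\pi_t^2=\mathbb E\pi_I$. The Bayes risk is therefore

$$
\frac3{16}+\frac1{16}\,\mathbb E\Big(z_i^I-\sum_t\pi_tz_i^t\Big)^2=\frac3{16}+\frac{d(m)}{16}.
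$$

Consequently $\rho_i-\rho_i^J=(d(LM)-d(M))/16$.

Let $e^{\iota_t}$ be the likelihood of $Y_{-i}$ under word $t$, divided by $2^{-n}$. For every real $b$,

$$
d(m)\le\mathbb P(\iota_I<b)+me^{-b},\qquad1-d(m)\le\mathbb P(\iota_I>b)+e^b/m.\tag{13}
$$

For the first bound, use $1-\pi_I\le\sum_{t\ne I}e^{\iota_t-\iota_I}$. Given $I$, the true word and the labels, each $e^{\iota_t}$ with $t\ne I$ has mean one. For the second bound, observe that for any fixed list,

$$
\mathbb E[\pi_I\mathbf 1\{\iota_I\le b\}]=\frac1m\sum_{y}2^{-n}\sum_te^{\iota_t(y)}\pi_t(y)\mathbf 1\{\iota_t(y)\le b\}\le\frac{e^b}m.
$$

The variable $\iota_I$ is a sum of $n$ independent terms, equal to $\ln\frac32$ or $\ln\frac12$ with probabilities $\frac34$ and $\frac14$. Its mean is $nC_0$ for some $C_0>0$, and its variance is at most $n/4$. Apply (13) with $b=nC_0\mp2\sqrt n$, together with Chebyshev's inequality. For large $n$,

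$$
d(m)\le\tfrac14\ \text{ if }\ln m\le nC_0-3\sqrt n,\qquad d(m)\ge\tfrac34\ \text{ if }\ln m\ge nC_0+3\sqrt n.
$$

Put $M_0=\lfloor e^{nC_0-3\sqrt n}\rfloor$ and $K=\lceil7\sqrt n/\ln L\rceil$. Then $d(L^KM_0)-d(M_0)\ge\frac12$. Hence some $M=L^jM_0$ with $0\le j<K$ has $d(LM)-d(M)\ge1/(2K)$. Lemma A.1 gives $\Delta_n\ge1/(32K)$, which proves (b). ∎
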